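# Local Computation with Division: Exact Conditions and the Existence of Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Pouly, Schneuwly and Kohlas adapted the architectures of local computation to covering join trees and to valuation algebras without neutral elements. For the Lauritzen-Spiegelhalter and HUGIN architectures, their result rests on two hypotheses: the algebra is separative and, when the factors are quotients of valuations, the required messages exist. This paper replaces the first hypothesis by necessary and sufficient conditions, and removes the second at the cost of one additional propagation.

For factors in the algebra, the HUGIN architecture is correct on all covering join trees exactly when a single cancellation law holds. The Lauritzen-Spiegelhalter architecture needs strictly more, even if it may compute in an arbitrary commutative extension. It is characterized by an infinite sequence of laws, and by no finite set of first-order axioms. In a separative algebra, every factorization of a valuation into quotients can be adjusted locally so that all messages exist. The adjustment cannot be omitted in general, but it is unnecessary in cancellative algebras. The characterizations and correctness theorems hold for any lattice of domains with a least element.

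## Contents

1. Introduction
2. Valuation Algebra
3. Local Computation
4. Division in Valuation Algebras
5. Architectures using Division
6. Existence of Messages
7. Conclusion

## 1 Introduction

The propagation method of (Lauritzen & Spiegelhalter, 1988) computes marginals of a product of probability tables without forming the product. The axioms of (Shenoy & Shafer, 1990) made such methods available for many other formalisms, now known as *valuation algebras* (Kohlas, 2003). Three architectures are in common use. The Shenoy-Shafer architecture (SSA) uses only combination and marginalization. The Lauritzen-Spiegelhalter architecture (LSA) and the HUGIN architecture (Jensen *et al.*, 1990) also use division. In return, a node obtains all its outward messages from one stored valuation.

The main result of (Pouly *et al.*, 2011) is that these architectures can be run on covering join trees without filling the nodes with neutral elements. For the collect algorithm and the SSA, this holds in every valuation algebra over a finite set of variables (their Theorems 1 and 3). For the LSA and HUGIN (their Theorems 4 and 5), the algebra $\Phi$ is assumed to be *separative*. The factors may then lie in a semigroup of quotients $\Phi^*$, as long as their combination lies in $\Phi$. Since marginalization in $\Phi^*$ is partial, it is further assumed that the SSA messages, or the collect messages, exist.

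The other conditions for division that we know of are also only sufficient. Some provide inverses in a union of groups (Lauritzen & Jensen, 1997; Kohlas, 2003; Kohlas & Wilson, 2008; Kohlas, 2016). Others postulate *continuers*, which rebuild a valuation from its marginal (Shafer, 1991; Shafer, 1996; Kohlas & Shenoy, 2000). Division by residuation in soft constraints is of the latter kind (Bistarelli & Gadducci, 2006). The existence of messages is known for factorizations that form a construction sequence, as in a Bayesian network (Shafer, 1996; Kohlas, 2003).

This paper settles both hypotheses. For factors in $\Phi$, we show that HUGIN is correct exactly when $\Phi$ satisfies a law called marginal cancellation (Theorem 2). Neither inverses nor continuers are needed. If the law fails, a node cannot in general recover its marginal from its own data and the separator marginal by any rule at all. We also characterize the algebras in which the LSA can be run, allowing any commutative extension for the stored quotients (Theorem 3). This class is strictly smaller and has no finite first-order axiomatization (Theorem 4). For separative $\Phi$ and factors in $\Phi^*$ with combination in $\Phi$, we show that one preliminary propagation makes all messages exist (Theorems 5 and 6).

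Several ideas are borrowed. Marginal cancellation is an analogue of the causality axiom for Markov categories (Fritz, 2020), and essentially its semiring form appears in (Fritz *et al.*, 2023, Proposition 2.20). Making division possible in an extension of a commutative semigroup is the subject of potential divisibility (Šutov, 1964). Our chains of equations follow the method of (Mal'cev, 1939; 1940) for embedding semigroups into groups. The counterexamples break one tie in a long cycle of equalities, in the manner of (Scott & Suppes, 1958); related ordered monoids occur in (Evans *et al.*, 2001).

Sections 2 and 3 set up local computation over an arbitrary lattice of domains with a least element. The argument there is the classical one; see (Shafer, 1991; Kohlas, 2017) for other treatments of general domains. Section 4 introduces the conditions on division, and Section 5 relates them to the two architectures. Section 6 treats factorizations into quotients.

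## 2 Valuation Algebra

### 2.1 Axioms

Let $D$ be a lattice with least element $\bot$. A *valuation algebra* $(\Phi,D)$ has a labeling $d:\Phi\to D$, a combination $\otimes$, and marginals $\phi^{\downarrow x}\in\Phi$ for $x\le d(\phi)$, subject to the following axioms.

- (A1) $\Phi$ is a commutative semigroup under $\otimes$.
- (A2) $d(\phi\otimes\psi)=d(\phi)\vee d(\psi)$.
- (A3) $d(\phi^{\downarrow x})=x$.
- (A4) $(\phi^{\downarrow y})^{\downarrow x}=\phi^{\downarrow x}$ for $x\le y\le d(\phi)$.
- (A5) $(\phi\otimes\psi)^{\downarrow z}=\phi\otimes\psi^{\downarrow z\wedge d(\psi)}$ for $d(\phi)\le z\le d(\phi)\vee d(\psi)$.
- (A6) $\phi^{\downarrow d(\phi)}=\phi$.

For a finite powerset $D$, these are the axioms of (Pouly *et al.*, 2011). Their Lemma 2 adjoins an identity $e$ with $d(e)=\bot$ if none is present, and its verification is the same for any $D$. We therefore assume $e\in\Phi$. Empty combinations equal $e$. No other neutral elements are assumed.

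For arbitrary $x\in D$, we write $\phi^{\downarrow x}$ for $\phi^{\downarrow x\wedge d(\phi)}$. Then $\phi^{\downarrow x}=\phi$ whenever $d(\phi)\le x$, and

$$(\phi^{\downarrow x})^{\downarrow y}=\phi^{\downarrow x\wedge y},\tag{2.1}$$

$$(\phi\otimes\psi)^{\downarrow x}=\phi\otimes\psi^{\downarrow x}\quad\text{if } d(\phi)\le x.\tag{2.2}$$

The first rule follows from (A3) and (A4). The second is (A5) with $z=x\wedge d(\phi\otimes\psi)$.

### 2.2 Two Instances

#### 2.2.1 Semiring Potentials

Let $(K,+,\times)$ be a commutative semiring with unit $1$. Take finitely many variables with finite non-empty frames, at least one of which is binary. A *$K$-potential* on a set of variables maps its configurations to $K$. Combination is pointwise multiplication, and marginalization is summation (Kohlas & Wilson, 2008). Potentials with empty domain are called scalars. Potentials on a fixed binary variable are written as pairs.

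#### 2.2.2 Potentials on Linear Forms

Let $D$ be the lattice of subspaces of a finite vector space, which is not distributive in dimension at least two. A valuation with domain $x$ is a $K$-valued function of the linear forms on $x$. Combination multiplies the values at the two restrictions of a form. Marginalization sums over all extensions of a form. Axiom (A5) holds because the extensions of a form from $z$ to $z+y$ correspond bijectively to the extensions of its restriction from $z\cap y$ to $y$.

## 3 Local Computation

### 3.1 Covering Join Trees

Consider a tree with nodes $1,\dots,m$ and labels $\lambda(i)\in D$. The numbering increases towards the root $m$. The neighbor of $i$ towards the root is its *child* $ch(i)$, and its other neighbors form the set $pa(i)$ of *parents*. Let $T_i$ consist of the nodes whose path to the root contains $i$. For $i<m$ put

$$\sigma(i)=\lambda(i)\wedge\lambda(ch(i)),\qquad x_i=\bigvee_{k\in T_i}\lambda(k),\qquad y_i=\bigvee_{k\notin T_i}\lambda(k).$$

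The tree is a *join tree* if

$$x_i\wedge y_i=\sigma(i)\quad\text{for all } i<m.\tag{3.1}$$

This condition does not depend on the root. For sets of variables it is the running intersection property. The tree *covers* a factorization $\phi=\psi_1\otimes\cdots\otimes\psi_m$ if $d(\psi_i)\le\lambda(i)$ for all $i$. Factors may equal $e$. Throughout, we write

$$Q_i=\bigotimes_{k\in T_i}\psi_k .$$

**Lemma 1** *The following hold in a join tree.*

1. *If $\theta\in\Phi$, $d(\theta)\le x_i$ and $\sigma(i)\le z\le y_i$, then $\theta^{\downarrow z}=\theta^{\downarrow\sigma(i)}$. The same is true with $x_i$ and $y_i$ exchanged.*
2. *If $\theta_k\in\Phi$ and $d(\theta_k)\le x_k$ for $k\in pa(i)$, then*
$$\Big(\bigotimes_{k\in pa(i)}\theta_k\Big)^{\downarrow\lambda(i)}=\bigotimes_{k\in pa(i)}\theta_k^{\downarrow\sigma(k)}.$$

*Proof.* In the first statement, (3.1) gives $z\wedge d(\theta)=\sigma(i)\wedge d(\theta)$.

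For the second, fix a parent $k$. Both $\lambda(i)$ and the domains of the other factors lie below $y_k$. By (2.1) we may marginalize to $y_k$ first. By (2.2) and the first statement, this replaces $\theta_k$ by $\theta_k^{\downarrow\sigma(k)}$. After doing so for each parent in turn, the combination has its domain below $\lambda(i)$. □

### 3.2 Collect Algorithm and Shenoy-Shafer Architecture

The *collect algorithm* computes, for $i=1,\dots,m$, the store $\eta_i$ and, if $i<m$, the message $\mu_i$:

$$\eta_i=\psi_i\otimes\bigotimes_{k\in pa(i)}\mu_k,\qquad \mu_i=\eta_i^{\downarrow\sigma(i)}.\tag{3.2}$$

**Theorem 1** *Let a join tree cover a factorization with all $\psi_i\in\Phi$. Then $\eta_i=Q_i^{\downarrow\lambda(i)}$ for all $i$. In particular, $\eta_m=\phi^{\downarrow\lambda(m)}$. For each $i<m$ there is a $\nu_i\in\Phi$ with $d(\nu_i)\le\sigma(i)$ such that*

$$\phi^{\downarrow\lambda(i)}=\eta_i\otimes\nu_i,\qquad \phi^{\downarrow\sigma(i)}=\mu_i\otimes\nu_i.\tag{3.3}$$

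*Proof.* We have $Q_i=\psi_i\otimes\bigotimes_{k\in pa(i)}Q_k$. The first claim follows by induction from (2.1), (2.2) and Lemma 1(2).

Let $\nu_i=(\bigotimes_{k\notin T_i}\psi_k)^{\downarrow\sigma(i)}$. By (2.2) and Lemma 1(1), $\phi^{\downarrow x_i}=Q_i\otimes\nu_i$. Marginalizing to $\lambda(i)$ and to $\sigma(i)$ gives (3.3). □

The SSA runs the collect algorithm for all roots at once, sharing the messages. Its message from $i$ to a neighbor $j$ is the collect message for any root on the side of $j$. By Theorem 1 it produces $\phi^{\downarrow\lambda(i)}$ at every node.

## 4 Division in Valuation Algebras

### 4.1 Marginal Cancellation

**Definition 1** *A valuation algebra satisfies* marginal cancellation *if, for all $x\in D$ and $\eta,\alpha,\beta\in\Phi$ with $d(\alpha),d(\beta)\le x$,*

$$\eta^{\downarrow x}\otimes\alpha=\eta^{\downarrow x}\otimes\beta\quad\Longrightarrow\quad\eta\otimes\alpha=\eta\otimes\beta.\tag{H}$$

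Thus division by $\eta^{\downarrow x}$ may be ambiguous, provided that combination with $\eta$ removes the ambiguity.

**Lemma 2** *The $K$-potentials satisfy (H) if, and only if, for all $a,b,u,v\in K$,*

$$(a+b)\times u=(a+b)\times v\quad\Longrightarrow\quad a\times u=a\times v.\tag{4.1}$$

*Proof.* For necessity, take $\eta=(a,b)$, $x=\emptyset$ and the scalars $u,v$.

Conversely, assume (4.1) and the premise of (H). If $\eta$ has value $a$ at a configuration of all variables, then $\eta^{\downarrow x}$ has value $a$ or $a+b$ there, for some $b$. So $\eta\otimes\alpha$ and $\eta\otimes\beta$ have the same values. Both have domain $d(\eta)\cup d(\eta^{\downarrow x}\otimes\alpha)$. □

### 4.2 Continuers and Exchange Laws

A *continuer* for $\eta\in\Phi$ and $x\le d(\eta)$ is an element $\chi$ with $\eta^{\downarrow x}\otimes\chi=\eta$. We allow $\chi$ to lie in a commutative semigroup that contains $\Phi$ as a subsemigroup. The following laws will decide whether there is such a semigroup with all continuers.

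**Definition 2** *A sequence $\theta_0,\dots,\theta_{2n}$ in $\Phi$ is an* exchange sequence of order $n$ *if the steps $1,\dots,2n$ are partitioned into pairs $k<l$, and for each pair there are $\eta,\alpha,\beta\in\Phi$ and $x\le d(\eta)$ with*

$$\theta_{k-1}=\eta\otimes\alpha,\quad\theta_k=\eta^{\downarrow x}\otimes\alpha,\qquad\theta_{l-1}=\eta^{\downarrow x}\otimes\beta,\quad\theta_l=\eta\otimes\beta.\tag{4.2}$$

*The pair is* open *at the times $j$ with $k\le j<l$. The law $(L_n)$ states that $\theta_0=\theta_{2n}$ for every exchange sequence of order $n$.*

Each pair replaces a factor by one of its marginals and later restores it. Appending a pair with $\eta=e$ shows that $(L_{n+1})$ implies $(L_n)$. The sequence $\eta\otimes\alpha,\ \eta^{\downarrow x}\otimes\alpha,\ \eta\otimes\beta$ shows that $(L_1)$ implies (H).

### 4.3 Separative Valuation Algebras

A *congruence* is an equivalence relation on $\Phi$ that is compatible with combination and marginalization and relates only valuations with equal domains. The algebra is *separative* with respect to a congruence $\equiv$ if $\theta^{\downarrow x}\otimes\theta\equiv\theta$ always holds and every class is a cancellative semigroup. If $\equiv$ is equality of domains, the algebra is called *cancellative*. Gaussian potentials are an example.

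We use the following facts from (Kohlas, 2003; Pouly *et al.*, 2011, Section 4.1); see (Kohlas, 2016, Section 2) for general lattices.

- $\Phi$ is a subsemigroup of a commutative semigroup $\Phi^*$ with identity $e$, which is the disjoint union of the groups of quotients of the classes. We write $\gamma(\psi)$ for the group containing $\psi$, and $\psi^{-1}$ for the inverse in this group.
- The groups form a semilattice with $\gamma(\psi\otimes\chi)=\gamma(\psi)\vee\gamma(\chi)$. If $\gamma(\chi)\le\gamma(\psi)$, then $\psi\otimes\chi\otimes\chi^{-1}=\psi$.
- $\gamma(\theta^{\downarrow x})\le\gamma(\theta)$ for $\theta\in\Phi$.
- The labeling extends to $\Phi^*$, is constant on each group, and satisfies (A2).

The next lemma restates, in the form needed later, two facts underlying Kohlas's partial marginalization.

**Lemma 3** *Let $\Phi$ be separative and $x\in D$.*

1. *If $\kappa,\theta\in\Phi$, $d(\kappa)\le x$ and $\gamma(\kappa)\le\gamma(\theta)$, then $\gamma(\kappa)\le\gamma(\theta^{\downarrow x})$.*
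2. *If $\psi\in\Phi^*$, $d(\psi)\le x$, $\theta\in\Phi$ and $\psi\otimes\theta\in\Phi$, then $(\psi\otimes\theta)^{\downarrow x}=\psi\otimes\theta^{\downarrow x}$. In particular, $\psi\otimes\theta^{\downarrow x}\in\Phi$.*

*Proof.* In the first case $\theta\equiv\kappa\otimes\theta$, and marginalization gives $\theta^{\downarrow x}\equiv\kappa\otimes\theta^{\downarrow x}$.

In the second, write $\psi=\alpha\otimes\beta^{-1}$ with $\alpha,\beta\in\Phi\cap\gamma(\psi)$. Then $(\psi\otimes\theta)\otimes\beta=\alpha\otimes\theta$ holds in $\Phi$, and (2.2) gives

$$(\psi\otimes\theta)^{\downarrow x}\otimes\beta=\alpha\otimes\theta^{\downarrow x}.$$

By the first statement, $\gamma(\beta)\le\gamma((\psi\otimes\theta)^{\downarrow x})$. Combination with $\beta^{-1}$ yields the claim. □

Call $\kappa\in\Phi$ a *witness* for $\psi\in\Phi^*$ at $x$ if

$$d(\kappa)\le x,\qquad\gamma(\kappa)\le\gamma(\psi),\qquad\psi\otimes\kappa\in\Phi.$$

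The marginal $\psi^{\downarrow x}$ *exists* if there is a witness, and it is then

$$\psi^{\downarrow x}=(\psi\otimes\kappa)^{\downarrow x}\otimes\kappa^{-1}.\tag{4.3}$$

This is the partial marginalization of (Kohlas, 2016, Equation (2.4)). By (2.2) and Lemma 3(1), each of two witnesses gives the same value as their combination, so (4.3) is unambiguous. For $\psi\in\Phi$, the witness $e$ gives the original marginal.

### 4.4 Possibility Potentials

Take $K=[0,1]$, with maximum as addition and a t-norm as multiplication. Condition (4.1) says that $b\times u=b\times v$ implies $a\times u=a\times v$ for all $a\le b$.

The *Łukasiewicz t-norm* is $a\times b=\max(0,a+b-1)$. For $a\le b$ the equation $b\times c=a$ is solvable, so continuers exist in $\Phi$. The algebra is not separative. Otherwise $\frac12\times\frac12=0$ would force $\frac12\equiv0$, and $0\times\frac12=0\times0$ would contradict cancellativity.

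The *drastic product* is $0$ unless one argument is $1$. It is not separative, for the same reason. Moreover, $(\frac14,\frac12)$ has no continuer in $\Phi$ for $x=\emptyset$. Nevertheless (4.1) holds. The cases $b=0$ and $b=1$ are immediate. For $0<b<1$, the premise says that $u$ and $v$ are both equal to $1$ or both less than $1$, and the conclusion follows.

The *nilpotent minimum* is $\min(a,b)$ if the ordinary sum of $a$ and $b$ exceeds $1$, and $0$ otherwise. It violates (4.1) for $a=0.3$, $b=u=0.6$ and $v=1$.

## 5 Architectures using Division

In this section $(\Phi,D)$ is an arbitrary valuation algebra, and all factors lie in $\Phi$. Both architectures start with the collect algorithm and set $\zeta_m=\eta_m$. For $i=m-1,\dots,1$, node $i$ then receives the message

$$\tau_i=\zeta_{ch(i)}^{\downarrow\sigma(i)}$$

and computes its final store $\zeta_i$. A run is *correct* if $\zeta_i=\phi^{\downarrow\lambda(i)}$ for all $i$.

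### 5.1 HUGIN Architecture

The separator keeps $\mu_i$ and divides $\tau_i$ by it. Here division means choosing any solution $\chi_i\in\Phi$ of

$$\mu_i\otimes\chi_i=\tau_i.\tag{5.1}$$

Node $i$ sets $\zeta_i=\eta_i\otimes\chi_i$. As usual, division is a primitive operation to be supplied by the instance. For semiring potentials it is carried out entry by entry.

**Theorem 2** *The following statements are equivalent.*

1. *$(\Phi,D)$ satisfies (H).*
2. *For every factorization in $\Phi$ and every covering join tree, all equations (5.1) are solvable, and every choice of solutions gives a correct run.*
3. *On trees with two nodes, $\phi^{\downarrow\lambda(1)}$ is determined by the labels, the factor $\psi_1$ and the marginal $\phi^{\downarrow\sigma(1)}$.*

*Proof.* Assume (H). The root is correct by Theorem 1. If $ch(i)$ is correct, then $\tau_i=\phi^{\downarrow\sigma(i)}=\mu_i\otimes\nu_i$ by (3.3), so (5.1) is solvable. Any solution satisfies $d(\chi_i)\le\sigma(i)$ by (A2), and

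$$\eta_i^{\downarrow\sigma(i)}\otimes\chi_i=\eta_i^{\downarrow\sigma(i)}\otimes\nu_i .$$

Hence $\zeta_i=\eta_i\otimes\nu_i=\phi^{\downarrow\lambda(i)}$ by (H) and (3.3). The second statement follows by induction.

Assume the second statement. Two factorizations that agree in the data of the third lead to the same store $\eta_1$ and the same equation (5.1). Choosing the same solution for both shows that their marginals to $\lambda(1)$ agree.

Finally, assume the third statement and the premise of (H). Take $\lambda(1)=d(\eta)\vee x$, $\lambda(2)=x$ and $\psi_1=\eta$. By (2.2), the choices $\psi_2=\alpha$ and $\psi_2=\beta$ give the same marginal to $\sigma(1)=x$. Their marginals to $\lambda(1)$ are $\eta\otimes\alpha$ and $\eta\otimes\beta$, which must therefore be equal. □

The third statement shows that no other notion of division, inside or outside $\Phi$, can enlarge the scope of HUGIN. By Lemma 2, condition (4.1) decides this scope for semiring potentials. It includes the drastic product and excludes the nilpotent minimum.

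### 5.2 Lauritzen-Spiegelhalter Architecture

The LSA divides at the node, before the outward message is known. Let $S$ be any commutative semigroup containing $\Phi$ as a subsemigroup. Let a *division rule* assign an element $\eta|x\in S$ to every $\eta\in\Phi$ and $x\le d(\eta)$. After sending $\mu_i$, node $i$ replaces its store by $\eta_i|d(\mu_i)$. In the outward phase it computes

$$\zeta_i=\big(\eta_i|d(\mu_i)\big)\otimes\tau_i .$$

We say that $(\Phi,D)$ *admits the LSA* if $S$ and the rule can be chosen so that all runs are correct. For separative algebras the usual choice is $S=\Phi^*$ and $\eta|x=\eta\otimes(\eta^{\downarrow x})^{-1}$, which is a continuer.

**Theorem 3** *The following statements are equivalent.*

1. *$(\Phi,D)$ admits the LSA.*
2. *Some commutative semigroup containing $\Phi$ has continuers for all $\eta\in\Phi$ and $x\le d(\eta)$.*
3. *$(\Phi,D)$ satisfies $(L_n)$ for every $n\ge1$.*

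*Proof.* Run the LSA with $\lambda(1)=d(\eta)$, $\lambda(2)=x$, $\psi_1=\eta$ and $\psi_2=e$. Correctness at node 1 says that $\eta|x$ is a continuer. Conversely, use continuers as the division rule. If $ch(i)$ is correct, then (3.3) gives

$$\zeta_i=\big(\eta_i|d(\mu_i)\big)\otimes\mu_i\otimes\nu_i=\eta_i\otimes\nu_i=\phi^{\downarrow\lambda(i)}.$$

So the first two statements are equivalent.

Assume the second statement and take an exchange sequence. Choose a continuer for each pair, and combine $\theta_j$ with the continuers of the pairs open at time $j$. By (4.2), the result does not change from one time to the next. No pair is open at times $0$ and $2n$, so $\theta_0=\theta_{2n}$.

Now assume all the laws. Let $F$ be the free commutative monoid on symbols $[\eta,x]$, one for each $\eta\in\Phi$ and $x\le d(\eta)$. On the monoid $\Phi\times F$, let $\sim$ be the equivalence generated by

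$$(\eta\otimes\alpha,\ w)\ \sim\ (\eta^{\downarrow x}\otimes\alpha,\ w\,[\eta,x]),\qquad\alpha\in\Phi,\ w\in F.$$

The generating relation is stable under multiplication, so $S=(\Phi\times F)/\!\sim$ is a commutative monoid.

Consider a chain of generating steps from $(\theta,1)$ to $(\theta',1)$. Each step inserts or removes one symbol. Since the chain starts and ends without symbols, the removals can be matched bijectively with earlier insertions of the same symbol. The first components thus form an exchange sequence, and $\theta=\theta'$. Hence $\theta\mapsto(\theta,1)$ embeds $\Phi$ into $S$. The class of $(e,[\eta,x])$ is a continuer for $\eta$ and $x$. □

### 5.3 Separating the Two Architectures

For a fixed finite $D$, a valuation algebra is a first-order structure with $\otimes$, $e$, and, for each $x\in D$, an operation $\downarrow x$ and a predicate for having domain $x$. Condition (H) is then a single sentence. No such description exists for the LSA.

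**Theorem 4** *For every $n\ge3$ there is a finite totally ordered semiring $K_n$, with maximum as addition, whose potentials satisfy $(L_1),\dots,(L_{n-1})$ but not $(L_n)$. For these potentials HUGIN is always correct, but the LSA is not admitted.*

*If $D$ is the powerset of a non-empty finite set, no finite set of first-order sentences characterizes the valuation algebras over $D$ that admit the LSA.*

The construction uses commutative monomials in $4n$ generators $a_i,b_i,p_i,q_i$, where $1\le i\le n$. Put

$$U_i=a_ip_i,\qquad V_i=b_ip_i,\qquad U_{n+i}=b_iq_i,\qquad V_{n+i}=a_iq_i.$$

These $4n$ monomials are distinct. We identify monomials with their exponent vectors in $\mathbb R^{4n}$ and set

$$r_k=U_{k+1}-V_k,\qquad k=1,\dots,2n,$$

with indices modulo $2n$. Note that $\sum_k r_k=0$. The proof of the theorem needs the following lemma.

**Lemma 4** *Let $M\ne M'$ be monomials of degree at most two with $M-M'=\sum_k\pi_kr_k$ for real numbers $\pi_k$. Then all $\pi_k$ except one, say $\pi_j$, are equal, and $\{M,M'\}=\{V_j,U_{j+1}\}$.*

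*Proof.* The coefficients of $p_i,q_i,a_i,b_i$ in the sum are

$$\pi_{i-1}-\pi_i,\qquad\pi_{n+i-1}-\pi_{n+i},\qquad\pi_{i-1}-\pi_{n+i},\qquad\pi_{n+i-1}-\pi_i .$$

Arrange the indices in a cycle of $n$ *columns* $C_i=\{i,n+i\}$. The four coefficients are the differences between a value on $C_{i-1}$ and a value on $C_i$. Call them a *block*. Over all blocks, at most four coefficients are nonzero.

Call a column *mixed* if its two values differ. Each of the two blocks adjacent to a mixed column has at least two nonzero coefficients. Since $n\ge3$, two mixed columns are adjacent to at least three blocks, which would give six. If no column is mixed, then $\pi$, being non-constant, changes at least twice around the cycle, which would give eight.

So exactly one column is mixed. Its adjacent blocks have exactly two nonzero coefficients each, and all other blocks vanish. Hence $\pi$ is constant on the other columns, and one value of the mixed column equals this constant.

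It follows that $M-M'=c\,r_j$ with $c\ne0$. The monomials $V_j$ and $U_{j+1}$ involve four distinct generators. One of $M,M'$ must contain both generators of $V_j$, and the other both generators of $U_{j+1}$. The degree bound gives the claim. □

*Proof of Theorem 4.* **The semiring.** Let $K_n$ consist of $0$ and the monomials of degree at most two, with the identifications

$$V_k=U_{k+1},\qquad k=1,\dots,2n-1.\tag{5.2}$$

The monomials $V_{2n}$ and $U_1$ remain distinct. Products of degree three or more are $0$. This defines a commutative monoid, since a monomial of degree two is sent to $0$ by every element other than $1$.

Consider the linear forms $w$ on $\mathbb R^{4n}$ that vanish on all $r_k$. Their values on $p_1$ and on all $a_i,b_i$ can be prescribed freely. Indeed, the equations $w(r_1)=\dots=w(r_{2n-1})=0$ then determine the values on $p_2,\dots,p_n,q_1,\dots,q_n$ in turn, and they imply $w(r_{2n})=0$. The forms with $w(a_i)<w(b_i)$ for all $i$ are therefore a non-empty open subset of this space.

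Finitely many proper subspaces do not cover this subset. So we can choose $w$ in it such that, for monomials of degree at most two, $w(M)=w(M')$ holds only if $M-M'$ is in the span of the $r_k$. By Lemma 4, the only ties are then the $2n$ pairs $\{V_k,U_{k+1}\}$.

Order $K_n$ as follows. The least element is $0$. Monomials of higher degree are smaller than monomials of lower degree. Within a degree, order by $w$, and break the one remaining tie by $V_{2n}<U_1$.

Multiplication is monotone. To see this, let $u<v$. The inequality $us\le vs$ is clear if $s=1$ or $us=0$. Otherwise $u$ and $s$ are generators. Then either $v=1$, and $vs$ has lower degree than $us$, or $v$ is a generator and $w(us)<w(vs)$. Hence $K_n$ is a commutative semiring with maximum as addition, and $a_i<b_i$ for all $i$.

**The law $(L_n)$ fails.** Put $\theta_0=(U_1,0)$ and $\theta_k=(V_k,0)$ for $k=1,\dots,2n$. Pair step $i$ with step $n+i$, using

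$$\eta=(a_i,b_i),\qquad x=\emptyset,\qquad\alpha=(p_i,0),\qquad\beta=(q_i,0).$$

Here $\eta^{\downarrow\emptyset}=b_i$, so (4.2) follows from (5.2). But $\theta_0\ne\theta_{2n}$.

**The law $(L_h)$ holds for $h<n$.** Let $\theta_0,\dots,\theta_{2h}$ be an exchange sequence. The union of $d(\theta_j)$ with the domains $d(\eta)$ of the open pairs does not depend on $j$. Hence $d(\theta_0)=d(\theta_{2h})$.

Evaluate the sequence at a configuration of all variables. This gives $t_0,\dots,t_{2h}\in K_n$ and, for each pair $k<l$, elements $u\le v$ and $s,s'$ with

$$t_{k-1}=us,\quad t_k=vs,\qquad t_{l-1}=vs',\quad t_l=us'.\tag{5.3}$$

We must show $t_0=t_{2h}$. This is clear if both are $0$. Since the sequence can be reversed, we may assume $t_0\ne0$.

We claim that at each time $j$, the value $t_j$ and the elements $u,v$ of all open pairs are nonzero, and

$$\deg t_j+\sum_{\text{open pairs}}(\deg u-\deg v)=\deg t_0.\tag{5.4}$$

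The summands are nonnegative because $u\le v$. When a pair opens, $vs\ge us\ne0$, and the claim is preserved. When it closes, $s'\ne0$, and (5.4) gives

$$\deg u+\deg s'=\deg t_{l-1}+\deg u-\deg v\le\deg t_0\le2 .$$

So $t_l\ne0$, and the claim is preserved again.

We may now choose monomials representing $u,v,s,s'$ for each pair. By (5.3), each step $k$ then supplies monomials $M_k$ and $N_k$ of degree at most two, representing $t_{k-1}$ and $t_k$. For two paired steps, the vectors $N_k-M_k$ and $N_l-M_l$ are opposite. Thus $\sum_k(N_k-M_k)=0$, that is,

$$N_{2h}-M_1=\sum_{k=1}^{2h-1}(M_{k+1}-N_k).$$

Both $M_{k+1}$ and $N_k$ represent $t_k$, so each summand is $0$ or $\pm r_j$ with $j\ne2n$. As $2h-1<2n-1$, the right side has the form $\sum_j\pi_jr_j$, where $\pi$ vanishes at $2n$ and at some other index.

If $N_{2h}=M_1$, we are done. Otherwise Lemma 4 applies. Since $\pi$ has two zeros, its common value is $0$, and the exceptional index is not $2n$. So $N_{2h}$ and $M_1$ are identified by (5.2), and again $t_0=t_{2h}$.

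**Consequences.** Since $(L_1)$ implies (H), Theorems 2 and 3 give the statements about the architectures.

For finite $D$, the valuation algebra axioms and each $(L_h)$ are first-order sentences. Suppose a finite set of sentences characterized the algebras admitting the LSA. By Theorem 3 and the compactness theorem, these sentences would follow from the valuation algebra axioms and finitely many $(L_h)$. For large $n$ they would then hold for the $K_n$-potentials on binary variables, a contradiction. □

Together with Section 4.4, this gives three strict inclusions between classes of valuation algebras:

$$\text{separative}\ \subsetneq\ \text{LSA admitted}\ \subsetneq\ \text{HUGIN correct}\ \subsetneq\ \text{all}.$$

They are witnessed by the Łukasiewicz t-norm, by $K_3$, and by the nilpotent minimum.

## 6 Existence of Messages

From now on $\Phi$ is separative, and a join tree covers a factorization $\phi=\psi_1\otimes\cdots\otimes\psi_m$ with factors in $\Phi^*$. We take the factors as given in the form

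$$\psi_i=\alpha_i\otimes\beta_i^{-1},\qquad\alpha_i,\beta_i\in\Phi,\qquad\gamma(\beta_i)\le\gamma(\alpha_i).$$

Every element of $\Phi^*$ has this form. It follows that $\psi_i\otimes\beta_i=\alpha_i$ and $\gamma(\psi_i)=\gamma(\alpha_i)$. Put

$$\alpha=\bigotimes_{k=1}^m\alpha_k,\qquad A_i=\bigotimes_{k\in T_i}\alpha_k,\qquad z_i=d(A_i)=d(Q_i),$$

and $u_i=\sigma(i)\wedge z_i$ for $i<m$. The numerators $\alpha_i$ lie in $\Phi$, so one propagation yields all marginals $\alpha^{\downarrow\lambda(i)}$. In that propagation, $u_i$ is the domain of the collect message of node $i$.

### 6.1 An Obstruction

The condition $\phi\in\Phi$ does not by itself make the messages exist. Let $\Phi$ consist of the nonnegative summable functions of variables with frame $\mathbb N$, with multiplication and summation. It is separative with respect to equality of domain and support. The semigroup $\Phi^*$ consists of all nonnegative real-valued functions. A witness for $\psi$ at $x$ is positive on the support of $\psi$. It can therefore exist only if all sums of $\psi$ over the variables outside $x$ are finite.

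On a tree with the two labels $\{X,Y\}$ and $\{Y,Z\}$, take

$$\psi_1=\begin{cases}2^{-X}&Y=0,\\1&Y=1,\\0&\text{otherwise,}\end{cases}\qquad\qquad\psi_2=\begin{cases}2^{-Z}&Y=0,\\1&Y=2,\\0&\text{otherwise.}\end{cases}$$

Their combination is summable, but neither factor has a marginal to $\{Y\}$. The collect algorithm fails for both roots, and Theorems 4 and 5 of (Pouly *et al.*, 2011) do not apply.

### 6.2 Shifting the Factors

Multiplying one node by a valuation and dividing its neighbor by it is the familiar reparametrization of a join tree. We show that marginals of the numerators are always a suitable choice for it.

Suppose that $\phi^{\downarrow\lambda(m)}$ exists, and let $\kappa_m$ be a witness. If $\phi\in\Phi$, we take $\kappa_m=e$. Define

$$\kappa_i=(\alpha\otimes\kappa_m)^{\downarrow u_i}\quad(i<m),\qquad\qquad\psi_i'=\psi_i\otimes\kappa_i\otimes\bigotimes_{k\in pa(i)}\kappa_k^{-1}.\tag{6.1}$$

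Clearly $d(\psi_i')\le\lambda(i)$. Let $\eta_i'$ and $\mu_i'$ be the collect stores and messages for these *shifted factors*. With division in $\Phi^*$, the LSA and HUGIN are the two bracketings of

$$\zeta_i=\eta_i'\otimes(\mu_i')^{-1}\otimes\tau_i .\tag{6.2}$$

**Theorem 5** *Let $\Phi$ be separative, and let a join tree cover a factorization of $\phi\in\Phi$ into factors from $\Phi^*$. Then the shifted factors have combination $\phi$. Run on them, the LSA and HUGIN marginalize only elements of $\Phi$, and they end with $\phi^{\downarrow\lambda(i)}$ at every node $i$.*

The main step is the following lemma, in which $\phi$ need not lie in $\Phi$.

**Lemma 5** *Suppose that $\phi^{\downarrow\lambda(m)}$ exists, and put $P_i=\bigotimes_{k\in T_i}\psi_k'$. Then, for every node $i$,*

$$P_i=Q_i\otimes\kappa_i\in\Phi,\qquad\eta_i'=P_i^{\downarrow\lambda(i)}.$$

*Moreover, $\gamma(A_i^{\downarrow\sigma(i)})\le\gamma(\kappa_i)$ for $i<m$.*

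*Proof.* We first show that

$$Q_i\otimes\kappa_i\in\Phi,\qquad\gamma(\kappa_k)\le\gamma(Q_i\otimes\kappa_i)\quad\text{for }k\in pa(i).\tag{6.3}$$

For $i=m$, this follows from the choice of $\kappa_m$ and from $\gamma(\alpha)=\gamma(\phi)$.

For $i<m$, let $B_i=\kappa_m\otimes\bigotimes_{k\notin T_i}\alpha_k$ and $\rho_i=B_i^{\downarrow z_i}$. Clearing the denominators outside $T_i$ gives

$$Q_i\otimes B_i=(\phi\otimes\kappa_m)\otimes\bigotimes_{k\notin T_i}\beta_k\ \in\ \Phi.$$

By Lemma 3(2), $Q_i\otimes\rho_i\in\Phi$. Since $z_i\le x_i$, condition (3.1) gives $d(\rho_i)\le y_i\wedge z_i=u_i$. Two applications of (2.2) now yield

$$(\alpha\otimes\kappa_m)^{\downarrow z_i}=A_i\otimes\rho_i,\qquad\kappa_i=A_i^{\downarrow\sigma(i)}\otimes\rho_i .$$

The second equation shows that $Q_i\otimes\kappa_i\in\Phi$, and it proves the last claim of the lemma. For a parent $k$ we have $u_k\le z_i$. By the first equation, $\kappa_k$ is therefore a marginal of $A_i\otimes\rho_i$, and

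$$\gamma(\kappa_k)\le\gamma(A_i)\vee\gamma(\rho_i)\le\gamma(Q_i)\vee\gamma(\kappa_i).$$

This proves (6.3).

We now use induction on $i$. By the induction hypothesis and (6.3),

$$P_i=\psi_i'\otimes\bigotimes_{k\in pa(i)}P_k=Q_i\otimes\kappa_i\otimes\bigotimes_{k\in pa(i)}(\kappa_k\otimes\kappa_k^{-1})=Q_i\otimes\kappa_i .$$

Both $P_i$ and the $P_k$ lie in $\Phi$, and $d(P_k)\le x_k$. Lemmas 3(2) and 1(2) give

$$P_i^{\downarrow\lambda(i)}=\psi_i'\otimes\bigotimes_{k\in pa(i)}P_k^{\downarrow\sigma(k)}=\psi_i'\otimes\bigotimes_{k\in pa(i)}\mu_k'=\eta_i'.\qquad\square$$

*Proof of Theorem 5.* By Lemma 5 with $\kappa_m=e$, we have $P_m=\phi$, all collect stores lie in $\Phi$, and the root holds $\phi^{\downarrow\lambda(m)}$.

For $i<m$, let $R_i=\bigotimes_{k\notin T_i}\psi_k'$. Then $\phi=R_i\otimes P_i$ and $d(R_i)\le y_i$. Lemmas 3(2) and 1(1) give $\phi^{\downarrow y_i}=R_i\otimes\mu_i'$. Hence

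$$\phi\otimes\mu_i'=P_i\otimes\phi^{\downarrow y_i}.$$

All four terms lie in $\Phi$. Marginalizing first to $x_i$ and then to $\lambda(i)$, we obtain

$$\phi^{\downarrow\lambda(i)}\otimes\mu_i'=\eta_i'\otimes\phi^{\downarrow\sigma(i)}.$$

Now $\gamma(\mu_i')\le\gamma(P_i)\le\gamma(\phi)$, so Lemma 3(1) gives $\gamma(\mu_i')\le\gamma(\phi^{\downarrow\lambda(i)})$. Therefore

$$\phi^{\downarrow\lambda(i)}=\eta_i'\otimes(\mu_i')^{-1}\otimes\phi^{\downarrow\sigma(i)}.$$

Comparison with (6.2) shows, by induction from the root, that $\zeta_i=\phi^{\downarrow\lambda(i)}\in\Phi$ for all $i$. □

The additional cost in Theorem 5 is one propagation of the numerators, followed by one marginalization, one combination and one division per edge. The tree and its labels are unchanged. Marginalization of proper quotients need not be implemented at all.

### 6.3 Collect Algorithm with Quotients

The shifted factors depend on the root. If partial marginalization is available, there is also an adjustment that does not. Define the *trimmed factors*

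$$\tilde\psi_i=\psi_i\otimes\alpha^{\downarrow\lambda(i)}\otimes(\alpha^{\downarrow\lambda(i)})^{-1}.$$

For functions, this extends $\psi_i$ to the domain $\lambda(i)\wedge d(\phi)$ and sets it to zero outside the projected support of $\phi$. Lemma 12 of (Pouly *et al.*, 2011) also multiplies factors by idempotents, but it takes them from collect messages that are already assumed to exist.

**Theorem 6** *Let $\Phi$ be separative, and let a join tree cover a factorization of $\phi\in\Phi^*$ into factors from $\Phi^*$. Suppose that $\phi^{\downarrow\lambda(m)}$ exists.*

1. *For the trimmed factors, all collect messages exist, and the root ends with $\phi^{\downarrow\lambda(m)}$.*
2. *In the cancellative case, the same holds for the original factors.*

*If $\phi\in\Phi$, then in both cases all SSA messages exist, and the SSA computes every $\phi^{\downarrow\lambda(i)}$.*

*Proof.* We first prove the conclusion about the collect algorithm for any factorization that satisfies

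$$\gamma(\alpha^{\downarrow u_i})\le\gamma(Q_i)\quad\text{for all }i<m.\tag{6.4}$$

Choose a witness $\kappa_m$ and use the notation of (6.1). Since $\alpha\otimes\kappa_m\equiv\alpha$, condition (6.4) gives $\gamma(\kappa_i)\le\gamma(Q_i)=\gamma(A_i)$ for $i<m$. For $i=m$ this holds by the definition of a witness. We show by induction that

$$\eta_i\otimes\kappa_i=\eta_i',\qquad\gamma(\kappa_i)\le\gamma(\eta_i),\tag{6.5}$$

and that, for $i<m$, the message $\mu_i$ exists and equals $\mu_i'\otimes\kappa_i^{-1}$.

Suppose this holds for the parents of $i$. Substituting their messages into (3.2) gives the equation in (6.5). By Lemma 5,

$$\gamma(A_k^{\downarrow\sigma(k)})\le\gamma(\kappa_k)\le\gamma(\mu_k)\quad\text{for }k\in pa(i).$$

Lemma 3(1) and Theorem 1 for the numerators now give

$$\gamma(\kappa_i)\le\gamma(A_i^{\downarrow\lambda(i)})=\gamma\Big(\alpha_i\otimes\bigotimes_{k\in pa(i)}A_k^{\downarrow\sigma(k)}\Big)\le\gamma(\eta_i).$$

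This proves (6.5). As $\eta_i'\in\Phi$, the valuation $\kappa_i$ is a witness for $\eta_i$ at $\sigma(i)$ when $i<m$. By (4.3), $\mu_i=\mu_i'\otimes\kappa_i^{-1}$, which completes the induction. At the root,

$$\eta_m=\eta_m'\otimes\kappa_m^{-1}=(\phi\otimes\kappa_m)^{\downarrow\lambda(m)}\otimes\kappa_m^{-1}=\phi^{\downarrow\lambda(m)}.$$

It remains to check (6.4). In the cancellative case the groups are ordered like their domains, and (6.4) follows from $u_i\le z_i$.

The trimmed factors have combination $\phi$, because $\gamma(\alpha^{\downarrow\lambda(i)})\le\gamma(\phi)$. They have numerators $\alpha_i\otimes\alpha^{\downarrow\lambda(i)}$ and denominators $\beta_i\otimes\alpha^{\downarrow\lambda(i)}$. Marking the associated quantities by a tilde, we have $\tilde\alpha\equiv\alpha$ and $\tilde u_i\le\lambda(i)$. Hence

$$\gamma(\tilde\alpha^{\downarrow\tilde u_i})=\gamma(\alpha^{\downarrow\tilde u_i})\le\gamma(\alpha^{\downarrow\lambda(i)})\le\gamma(\tilde\psi_i)\le\gamma(\tilde Q_i).$$

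Finally, if $\phi\in\Phi$, the hypothesis holds for every choice of root. Neither the original nor the trimmed factors depend on this choice, so the statement about the SSA follows. □

The witness $\kappa_m$ occurs only in the proof and need not be known to the algorithm. For Gaussian potentials, the second statement reflects the familiar fact that principal submatrices and Schur complements of a positive definite matrix are positive definite.

## 7 Conclusion

For factors in a valuation algebra, the scope of both architectures with division on covering join trees is now determined. HUGIN requires exactly marginal cancellation. The LSA requires exactly the exchange laws, which are strictly stronger and have no finite first-order replacement. Separativity is stronger than both.

In a separative algebra, the existence of messages need not be assumed. Every covered factorization of a valuation into quotients can be processed by the SSA, the LSA and HUGIN after one propagation of the numerators and a local adjustment of the factors. For a single marginal at the root, it suffices that this marginal exists.
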